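# The Power Flexibility Capacity of Carbon-Constrained Distributed Data Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of data centers (DCs) can support the grid by offering an interval of power levels at each site in each time slot. The level that the grid picks changes the workload queues and the remaining carbon allowance, and hence all later offers. This paper determines the largest flexibility that can be sustained in this closed loop against every dispatcher. We give a min–max formula for this capacity and show that even a policy with perfect forecasts cannot exceed it. We then design a prediction-free algorithm that earns the capacity of each successive time frame, up to one additive constant, on every input whose frames are feasible. Its queues are bounded, and it never exceeds the cumulative carbon allowance. On periodic inputs its optimality gap is zero. Its backlog is of optimal order, and a hard deadline of $D$ slots costs $\Theta(1/D)$ in the worst case. The capacity is computable by minimum cuts under one carbon allowance, but is NP-hard to compute under regional allowances. Finally, we determine the capacity when several DCs share an interval, and show that sharing can double it but no more.

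## I. Introduction

Data centers (DCs) account for a growing share of electricity demand and of the associated emissions. Much of their work can wait or move to another site, so they can also let the grid adjust their consumption. To buy this service, a grid operator must know how much of it can be delivered indefinitely, however it is used.

One line of research evaluates flexibility offline. References [2], [3] placed a product of power intervals inside the feasible set of an aggregator. Reference [4] optimized reserve offers under affine recourse policies. For DCs, recent studies have treated job-level flexibility [5], regulation capacity [6] and duration-dependent grid value [7].

A second line updates the offer as dispatch signals arrive. Reference [8] designed a maximum-entropy feedback signal. Reference [9] computed real-time intervals for electric vehicles by Lyapunov optimization [10]. Closest to this paper, Wang and Chen [1] developed such a method for distributed DCs with a carbon allowance. They proved that each offer can be delivered in its own slot, and that delay is bounded if the queues are. They also bounded the gap to an offline model in which the queues follow the lower endpoints and the emissions follow the upper endpoints.

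These results leave open how much flexibility the closed loop can sustain. Section IV-A shows that the offline model is neither an upper nor a lower bound on this quantity, and that the algorithm of [1] may obtain an arbitrarily small fraction of it. There are two difficulties. (1) The dispatcher moves after each offer, and can drain the queues, fill them, or shift work to dirty hours. (2) The resulting value is the minimum of a nonconvex function, so it is unclear whether it can be computed efficiently. Our contributions are as follows.

(1) ***Flexibility Capacity***: We identify the capacity. Measure the largest reward-weighted $\ell_1$ distance from a corner of the box of power limits to a feasible schedule. The capacity is the least such value over all corners (Theorems 1 and 3). We also determine it when DCs share an interval (Theorem 5), and settle the complexity of computing it for separate intervals (Theorem 6).

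(2) ***Online Algorithm***: We give a prediction-free algorithm whose reward, backlog and carbon guarantees hold for every dispatch sequence (Theorem 2). On periodic inputs, and whenever the bottleneck does not change between frames, it attains the capacity exactly with bounded queues. The usual trade-off between optimality gap and backlog is therefore absent there. Theorem 4 gives matching lower bounds for backlog and deadlines.

Several ingredients are borrowed. Replaying a past plan when the same conditions recur is the tracking algorithm of Andrews and Zhang [11], extended by Liang and Modiano [12]. Their models have no opponent who responds to the action within the slot. Our treatment of that opponent is in the spirit of Blackwell approachability [13] and balancing games [14]. The sufficiency of a memoryless opponent has an analogue in multi-energy games [15]. We also use shifted queues [16] and Ishikawa's cut construction [17].

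Section II defines the capacity and Section III attains it. Section IV analyzes examples, limits and computation, and Section V concludes.

## II. Problem Formulation

### A. System framework

We use the network of [1]. Mapping nodes (MNs) $j\in\mathcal J$ forward work to DCs $i\in\mathcal I$ over links of capacity $M_{ji}$. Every MN has a link, and sums over $j,i$ run over links. DC $i$ can process $P_i>0$ per slot. Work is measured in units of energy.

In slot $t$ the DC operator observes bounded arrivals $a_{j,t}$, carbon intensities $\beta_{i,t}$ and rewards $\gamma_{i,t}\le\bar\gamma$. These nonnegative quantities form the *input*. The pair $(\beta_{i,t},\gamma_{i,t})$ takes values in a finite alphabet of size $L_i$.

The operator offers intervals $[\check p_{i,t},\hat p_{i,t}]\subseteq[0,P_i]$. The grid's dispatcher picks a load $p_{i,t}$ in each, and the operator routes $m_{ji,t}\in[0,M_{ji}]$. The queues start empty and obey

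$$Q_{f,j,t+1}=Q_{f,j,t}+a_{j,t}-\sum_i m_{ji,t},\qquad Q_{b,i,t+1}=Q_{b,i,t}+\sum_j m_{ji,t}-p_{i,t}. \tag{1}$$

Offers must be *deliverable*: the queues must remain nonnegative for every choice of the dispatcher. The reward is $r_t=\sum_i\gamma_{i,t}(\hat p_{i,t}-\check p_{i,t})$. Policies are deterministic. A policy is *prediction-free* if it uses no future input.

**Definition 1.** A policy is *sustainable* on an input if, for every dispatch sequence, all queues at time $T$ are $o(T)$ and

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\sum_i\beta_{i,t}p_{i,t}\le E,$$

where $E$ is the carbon allowance per slot. It is *sustainable in the mean* if these conditions hold for expectations, against every dispatcher that does not see future input.

The closed-loop problem is

$$\mathbf{P1}:\qquad \sup_{\text{sustainable policies}}\ \inf_{\text{dispatch}}\ \liminf_{T\to\infty}\frac1T\sum_{t\le T}r_t .$$

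The policies in $\mathbf{P1}$ may know the entire input in advance.

### B. Data center flexibility capacity

A *profile* $\sigma$ consists of arrival rates $\lambda_j$ and a finite set $\mathcal C$ of *cells*. A cell $e$ has a DC $i(e)$, an intensity $\beta_e$, a reward $\gamma_e$ and a weight $\nu_e\ge0$. The weights at each DC sum to one. Write $P_e=P_{i(e)}$. We use two kinds of profile.

- A window of $K$ slots has one cell of weight $1/K$ for each DC and slot. Its rates $\lambda_j$ are its mean arrivals.
- The *long-run profile* has one cell for each DC and alphabet pair. Its weights and rates are the limiting frequencies and mean arrivals, when these exist.

The set $Z(\sigma)$ of *schedules* consists of all $z\in\prod_e[0,P_e]$ for which some routing $0\le m\le M$ satisfies

$$\sum_i m_{ji}=\lambda_j,\qquad \sum_j m_{ji}=\sum_{e:\,i(e)=i}\nu_ez_e,\qquad \sum_e\nu_e\beta_ez_e\le E. \tag{2}$$

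The profile is *feasible* if $Z(\sigma)\neq\emptyset$. For $S\subseteq\mathcal C$, let

$$\Phi_S(z)=\sum_{e\in S}\nu_e\gamma_ez_e+\sum_{e\notin S}\nu_e\gamma_e(P_e-z_e).$$

This counts the room to lower the load in $S$ and the room to raise it elsewhere. The *flexibility capacity* of a feasible profile is

$$\mathbf{P2}:\qquad F(\sigma)=\min_{S\subseteq\mathcal C}\ \max_{z\in Z(\sigma)}\Phi_S(z).$$

**Theorem 1 (Upper bound).** *Let the input have long-run profile $\sigma$, and consider any sustainable policy. Then $\sigma$ is feasible and the following hold.*

*(a) Let $S$ attain the minimum in $\mathbf{P2}$. If the dispatcher picks the upper endpoint in the cells of $S$ and the lower endpoint elsewhere, then $\limsup_T\frac1T\sum_{t\le T}r_t\le F(\sigma)$.*

*(b) If each dispatch has the midpoint of its interval as conditional mean, then $\limsup_T\frac1T\sum_{t\le T}\mathbb E r_t\le2F(\sigma)$.*

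*For stationary ergodic inputs, both bounds hold in expectation for policies that are sustainable in the mean.*

The proof is in Appendix A. By (b), uniformly random dispatch permits at most twice the capacity. Planning for the worst case is therefore only moderately conservative.

### C. Price form of the capacity

Attach prices $y=(\pi,q,c)$, with $c\ge0$, to the three groups of constraints in (2). Define

$$h(x,\gamma)=\min\{(\gamma+x)^+,\max(\gamma,x)\}=x^++(\gamma-|x|)^+,$$

$$G_\sigma(y)=cE-\sum_j\pi_j\lambda_j+\sum_{j,i}M_{ji}(\pi_j-q_i)^++\sum_e\nu_eP_e\,h(q_{i(e)}-c\beta_e,\gamma_e). \tag{3}$$

**Proposition 1.** *If $\sigma$ is feasible, then $F(\sigma)=\min_yG_\sigma(y)$. The minimum is attained at a point with the following properties.*

*(i) Either $c=0$, or $c=(\pm\gamma_e\pm\gamma_{e'})/(\beta_e-\beta_{e'})$ for two cells with $\beta_e\ne\beta_{e'}$.*

*(ii) Every $\pi_j$ and $q_i$ belongs to $\{c\beta_e\pm\gamma_e:e\in\mathcal C\}$.*

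*Proof.* Fix $S$. The Lagrangian of the inner problem of $\mathbf{P2}$ is

$$\Phi_S(z)+\sum_j\pi_j\Big(\sum_im_{ji}-\lambda_j\Big)+\sum_iq_i\Big(\sum_{e:\,i(e)=i}\nu_ez_e-\sum_jm_{ji}\Big)+c\Big(E-\sum_e\nu_e\beta_ez_e\Big).$$

Let $G^S(y)$ be its maximum over $0\le m\le M$ and $0\le z\le P$. This is (3) with $h$ replaced by $(\gamma+x)^+$ on $S$ and by $\max(\gamma,x)$ off $S$. Linear programming duality gives $\max_z\Phi_S=\min_yG^S$. Since $\min_SG^S=G_\sigma$, the formula follows.

The hyperplanes $c=0$, $\pi_j=q_i$ (one per link) and $q_{i(e)}-c\beta_e=\pm\gamma_e$ cut the domain into polyhedra on which $G^S$ is affine. Their normals span the whole space. Hence $G^S$ attains its minimum at a vertex, that is, at the unique solution of the equations that are tight there.

Consider the components of the graph of tight links. The prices within a component are equal. Each component has a tight cell equation, since otherwise its price could be shifted. This proves (ii).

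Suppose that $c>0$ and that, within each component, all tight cells have the same intensity $\beta$. Raising $c$ by $\varepsilon$ and each component's price by $\varepsilon\beta$ would preserve every tight equation, a contradiction. So some component has two tight cells of different intensity, which proves (i). ∎

For fixed alphabets, $F$ is thus the minimum of finitely many affine functions of $(\lambda,\nu)$. It is Lipschitz on feasible profiles, and merging cells with the same DC, intensity and reward does not change it.

The proof also identifies a worst dispatcher. At optimal prices, $S=\{e:c\beta_e>q_{i(e)}\}$ attains the minimum in $\mathbf{P2}$. This dispatcher asks for maximum power exactly when the carbon intensity exceeds a site-specific threshold.

## III. Online Algorithm

Divide time into *frames* of $K$ slots, and let $\sigma_n$ be the profile of frame $n$. An input is *$K$-admissible* if every $\sigma_n$ is feasible. This is a window condition of the kind used in [12]. It requires no stationarity and no slack. For an input of period $K$, Theorem 1 shows that it is necessary for sustainability.

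### A. Design of virtual accounts

The order of optimization in $\mathbf{P2}$ suggests that the operator must know the dispatcher's set $S$ before choosing a schedule. In fact the operator can choose $S$ itself. Where it holds little deferred work, it offers only to reduce the planned load. Where it holds much, it offers only to increase it. Any dispatch then keeps the deferred work within fixed limits, and whichever set $S$ arises is worth at least $F$.

To preserve the carbon allowance, work must be processed at the intensity for which it was planned. We therefore keep *accounts* indexed by $(i,\beta,\gamma,k,s)$, where $1\le k\le K$ and $s\in\{0,1\}$. In frame $n$, the $k$-th slot in which DC $i$ sees $(\beta,\gamma)$ *calls* account $(i,\beta,\gamma,k,n\bmod2)$. Distinct cells of a frame call distinct accounts. Each account stores a balance and an interval.

Let $R_i$ be the number of triples $(\beta,\gamma,k)$ ever called at DC $i$. Then $R_i\le KL_i$, and $R_i=K$ for an input of period $K$.

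### B. Real-time algorithm

**Algorithm 1: Flexibility quantification with virtual accounts**

**Initialization.** All balances are $0$ and all stored intervals are $[0,0]$. Nothing is routed in frame 1.

**1. Offer.** In each slot, every DC offers the interval stored in the called account. The dispatched load is subtracted from that account's balance.

**2. Plan.** At the end of frame $n$, let $b_e$ be the balance of the account called by cell $e$ of $\sigma_n$. Put $S_n=\{e:b_e<P_e\}$ and solve the linear program

$$\mathbf{P3}:\qquad\max_{z\in Z(\sigma_n)}\Phi_{S_n}(z).$$

Call the solution $z$, with its routing $m$, *plan $n$*.

**3. Update.** Add $z_e$ to the balance of the account of $e$. Store in that account the interval $[0,z_e]$ if $e\in S_n$, and $[z_e,P_e]$ otherwise.

**4. Route.** Send $m_{ji}$ over each link in every slot of frame $n+1$.

**Theorem 2 (Guarantees on every path).** *For every $K$-admissible input and every dispatch sequence, Algorithm 1 has the following properties.*

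*(a) Every offer is deliverable.*

*(b) Work leaves its MN by the end of the next frame, and $Q_{b,i,t}\le6R_iP_i$ for all $i,t$.*

*(c) For every $T$, the emissions in the first $T$ slots are at most $ET$.*

*(d) For every $N$,*

$$\sum_{t\le NK}r_t\ \ge\ K\sum_{n\le N}F(\sigma_n)-2\bar\gamma\sum_iR_iP_i. \tag{4}$$

Together with Theorem 1, this solves $\mathbf{P1}$.

**Theorem 3 (Capacity theorem).** *Let a $K$-admissible input have long-run profile $\sigma$.*

*(a) If the input has period $K$, the value of $\mathbf{P1}$ is $F(\sigma)$. Algorithm 1 attains it, and earns at least $KF(\sigma)$ in every frame from the third on.*

*(b) If one price vector minimizes $G_{\sigma_n}$ for all $n$, the value of $\mathbf{P1}$ is again $F(\sigma)$, and Algorithm 1 attains it.*

*(c) If the input is stationary, ergodic and almost surely $K$-admissible, run Algorithm 1 with frames of length $\kappa K$. Against every dispatcher, its expected reward rate is at least $F(\sigma)-o(1)$ as the integer $\kappa$ tends to infinity.*

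Both theorems are proved in Appendix B.

For a periodic input, all intervals of frame $n+2$ are fixed at the end of frame $n$. With daily frames, the operator can thus announce a Cartesian product over all DCs and hours a full day ahead, with no loss against real-time policies. Some feedback is nevertheless essential. If all intervals were fixed at the outset, the upper and lower trajectories would both have to serve the arrival rate, and the mean width would be zero.

### C. Hard deadlines

Bounded queues do not imply bounded delay at a DC that stays idle. A small guaranteed flow repairs this.

**Proposition 2.** *Suppose every frame has a schedule that gives each DC a mean load of at least $\delta>0$. Let $D>2K$ be an integer for which*

$$\eta=\frac{6\max_iR_iP_i}{\delta(D-2K)}\le1 .$$

*Add the constraints $\sum_jm_{ji}\ge\eta\delta$ to $\mathbf{P3}$, and serve each queue in order of arrival. Then all work finishes within $D$ slots. Theorem 2 remains valid with $(1-\eta)F(\sigma_n)$ in (4).*

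*Proof.* Mix an optimal plan with the assumed schedule, with weights $1-\eta$ and $\eta$. The mixture meets the new constraints. Since $\Phi_S$ is affine and nonnegative, its value is at least $(1-\eta)F(\sigma_n)$. The proofs of Theorem 2(a)–(c) use only the feasibility of the plans.

Work reaches a DC within $2K$ slots. In the next $D-2K$ slots, at least $6R_iP_i$ further work arrives there. If any of the earlier work remained, all this later work would also remain, contradicting Theorem 2(b). ∎

### D. Random inputs with infeasible frames

An independent, identically distributed (i.i.d.) input can be feasible on average and still contain arbitrarily long overloads. The same capacity applies, and a threshold rule approaches it.

Fix $V\ge1$. Put $H=V\bar\gamma+\max_iP_i$ and $M_j=\sum_iM_{ji}$. Keep a carbon queue $Q_{c,t+1}=(Q_{c,t}+\sum_i\beta_{i,t}p_{i,t}-E)^+$, initially zero. Define prices $y_t$ by

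$$\pi_j=\frac{Q_{f,j,t}-M_j-H}{V},\qquad q_i=\frac{Q_{b,i,t}-H}{V},\qquad c=\frac{Q_{c,t}}V.$$

Route $M_{ji}$ if $\pi_j>q_i$, and nothing otherwise. With $x_i=q_i-c\beta_{i,t}$, offer $\{0\}$ if $x_i<-\gamma_{i,t}$, offer $\{P_i\}$ if $x_i>\gamma_{i,t}$, and offer $[0,P_i]$ otherwise.

**Proposition 3.** *Let the input be i.i.d. Suppose its profile $\sigma$ remains feasible when $E$ and all $M_{ji}$ and $P_i$ are slightly reduced. Then the threshold rule is sustainable in the mean. Against every dispatcher that does not see future input, its expected reward rate is at least $F(\sigma)-O(1/V)$, and its time-average expected backlog is $O(V)$.*

*Proof.* An MN routes only if $Q_{f,j,t}>M_j$. A DC offers a positive load only if $q_i\ge-\bar\gamma$, which gives $Q_{b,i,t}\ge P_i$. So the offers are deliverable.

In each of the three cases, every dispatch satisfies

$$\gamma_{i,t}(\hat p_{i,t}-\check p_{i,t})+x_ip_{i,t}\ge P_ih(x_i,\gamma_{i,t}).$$

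Let $U_t=\frac V2\|y_t\|_2^2$, and let $G_t$ be (3) for the profile of slot $t$ alone. Expanding the squares gives

$$r_t-(U_{t+1}-U_t)\ge G_t(y_t)-C/V, \tag{5}$$

with $C$ independent of $V$. The input of slot $t$ is independent of $y_t$, so $\mathbb EG_t(y_t)=\mathbb EG_\sigma(y_t)\ge F(\sigma)$. Summing (5) proves the reward bound.

Take a solution of (2) for the reduced limits. Raise each $m_{ji}$ by a small $\varepsilon$ and each $z_e$ by $(|\mathcal J|+1)\varepsilon$. At this point, every price has a coefficient of at least $\varepsilon$ in the Lagrangian of Proposition 1. Hence $G_\sigma(y_t)\ge\varepsilon\|Q_t\|_1/V-C'$, where $Q_t$ lists all queues and $C'$ is independent of $V$.

Since $r_t$ is bounded, summing (5) now bounds the time average of $\mathbb E\|Q_t\|_1$ by $O(V)$. It also gives $\mathbb EU_T=O(T)$. Thus all queues, including the carbon queue, have expectation $o(T)$. ∎

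## IV. Performance Analysis

All results in this section are analytical.

### A. Flexibility quantification results

The following examples have one MN, one DC and $M=P=1$.

*1) The offline benchmark.* Let $a_t=\lambda\in(0,1)$, $\beta=\gamma=1$ and $E\ge\lambda$. The only schedule is $z=\lambda$, so $F=\min\{\lambda,1-\lambda\}$. The offline model of [1] has value $\min\{1,E\}-\lambda$. For $E=\lambda$ that value is zero, although $F>0$. For $E=1$ and small $\lambda$ it exceeds $F$ by an arbitrarily large factor.

*2) The worst dispatcher.* Let $a_t=1/2$ and $\gamma=1$, and let $\beta$ alternate between $0$ and $1$. Always picking the upper endpoint gives the bound $1/2$, and so does always picking the lower one. Picking the upper endpoint only in dirty slots gives $\min\{1,2E\}$, and the remaining choice gives $1$. Thus $F=\min\{1/2,2E\}$. Checking only the two extreme trajectories misses the bottleneck when $E<1/4$.

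*3) The algorithm of [1].* Let $K\ge2$, $a_t=1/K$ and $\beta=0$. The reward is $1$ in the first slot of each frame and $1/K$ in the others. A schedule can put any load in $[0,1]$ in the first slot, so $KF\ge1$. Algorithm 1 therefore earns at least $1$ per frame from the third frame on.

When $\beta=0$, the per-slot problem of [1] sets the upper endpoint as high as the available work allows, for every positive penalty weight. If the dispatcher always picks that endpoint, the queues stay empty. The algorithm of [1] then earns less than $2/K$ per frame.

### B. Impact of backlog and deadlines

The backlog in Theorem 2 grows with the product of frame length and alphabet size. Proposition 2 loses a fraction $O(1/D)$ of the capacity. Neither order can be improved.

**Theorem 4 (Lower bounds).**

*(a) Take one MN and one DC with $M=P=1$, $a_t=1/2$ and $\beta=0$. Let rewards lie in $\{1,\dots,L\}$, with $L\ge3$, and let $K$ be even. Suppose a prediction-free policy always keeps the total backlog below $K(L-2)/8$. Then, for some input and dispatch sequence and for every $N$,*

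$$\sum_{t\le NK}r_t\le K\sum_{n\le N}F(\sigma_n)-NK/8 .$$

*(b) There is a constant input with $F=6$, satisfying the load assumption of Proposition 2, on which no policy that finishes all work within $D\ge1$ slots guarantees a rate above $6-1/D$.*

The proof is in Appendix C. In the setting of (a), Algorithm 1 has total backlog at most $6KL+K$ and a loss that does not grow with $N$.

### C. Impact of pooling

DCs in one grid zone could offer a single interval for their total load, and split the dispatched total among themselves. Within one slot, this adds nothing to the sum of the widest separate intervals when each DC holds enough work. Over time, however, it can increase the capacity.

Let the input have period $K$, and use the cells of one frame. Let $\mathcal G$ partition the DCs into groups whose members have the same reward in each slot. Each group offers one interval. Let $\Theta$ be the set of $\theta\in[0,1]^{\mathcal C}$ that are constant on the cells of each group and slot. With products taken coordinatewise, define

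$$W(\theta)=\max\Big\{\sum_e\nu_e\gamma_ew_e:\ \ell,w\ge0,\ \ell+w\le P,\ \ell+\theta w\in Z\Big\},\qquad F_{\mathcal G}=\inf_{\theta\in\Theta}W(\theta).$$

**Theorem 5 (Pooled capacity).** *Suppose $Z$ contains a schedule with $0<z_e<P_e$ for all $e$.*

*(a) With pooled intervals, the value of $\mathbf{P1}$ is $F_{\mathcal G}$.*

*(b) $F\le F_{\mathcal G}\le2F$.*

*(c) Let the input be constant, with $\gamma=1$ and $\beta=0$, and let all DCs form one group. Put $A(S)=\max_{z\in Z}\sum_{i\in S}z_i$ and $B(S)=\max_{z\in Z}\sum_{i\notin S}(P_i-z_i)$. Then*

$$F=\min_{S\subseteq\mathcal I}\big(A(S)+B(S)\big),\qquad F_{\mathcal G}=\min_{S\subseteq\mathcal I}\Big(\sqrt{A(S)}+\sqrt{B(S)}\Big)^2. \tag{6}$$

The proof is in Appendix D. The factor two is attained. Take two DCs of unit capacity, each fed only by its own MN, with arrival rates $1/4$ and $3/4$. Formula (6) gives $F=1/2$ and $F_{\mathcal G}=1$, although no work can pass between the DCs.

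### D. Scalability analysis

Problem $\mathbf{P2}$ ranges over exponentially many sets, and $G_\sigma$ is not convex. Its complexity depends on how the allowance is organized. Under *regional allowances*, the DCs are partitioned into regions, each with its own carbon constraint in (2). Theorems 1 and 2 and their proofs apply to each allowance without change. For constant inputs, $F$ is therefore still the value of $\mathbf{P1}$.

**Theorem 6 (Complexity).**

*(a) With one allowance, $F(\sigma)$ can be computed from $O(|\mathcal C|^2)$ minimum cuts in graphs with $O((|\mathcal I|+|\mathcal J|)|\mathcal C|)$ vertices.*

*(b) With regional allowances, computing $F(\sigma)$ is strongly NP-hard, even for constant inputs with $\beta=1$ and rewards in $\{0,1\}$.*

The proof is in Appendix E. Algorithm 1 never computes $F$. Even in case (b), it attains the capacity by solving one linear program per frame.

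## V. Conclusion

We determined the flexibility that a carbon-constrained DC network can sustain against every dispatcher. A prediction-free algorithm attains this capacity exactly on periodic inputs. On every admissible input, it earns the frame-by-frame capacity up to a constant, with bounded queues and no carbon overrun. We also obtained the order of the backlog and deadline costs, the pooled capacity, and the complexity of computing the capacity.

These results concern work that can wait several frames. The exact value under deadlines shorter than the cycle of rewards and carbon intensities is not determined here.

## Appendix A: Proof of Theorem 1

Fix any dispatch sequence. Along any sequence of horizons, pass to a subsequence on which the time averages of the routing and of the load processed in each cell converge. Write the limits as $m_{ji}$ and $\nu_ez_e$, with $z_e\in[0,P_e]$. Summing (1) and using the $o(T)$ queue bound gives the two equalities in (2). Sustainability gives the carbon inequality. Hence $z\in Z(\sigma)$, and $\sigma$ is feasible.

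For (a), the width in a cell of $S$ is at most $\hat p_{i,t}=p_{i,t}$. In any other cell it is at most $P_i-\check p_{i,t}=P_i-p_{i,t}$. Choose horizons that attain the upper limit of the average reward. That limit is at most $\Phi_S(z)\le F(\sigma)$.

The same argument applies to expected routings and loads under sustainability in the mean. This property follows from pathwise sustainability, because emissions per slot and queue lengths divided by $T$ are bounded.

For (b), let $\mu$ be the conditional mean of the dispatch. The width is at most $2\mu$ and at most $2(P_i-\mu)$. Use the first bound on $S$ and the second elsewhere, and take expectations. The rate is at most $2\Phi_S(z)\le2F(\sigma)$. ∎

## Appendix B: Proofs of Theorems 2 and 3

### Proof of Theorem 2

*An invariant.* Consider an account of DC $i$. We claim that whenever an interval is stored, the new balance $b'$ satisfies

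$$0\le b'-p\le2P_i\quad\text{for every }p\text{ in that interval}. \tag{7}$$

This holds initially. Between two updates, the account is called exactly once. By induction, its balance $b$ just before an update lies in $[0,2P_i]$. The update sets $b'=b+z_e$.

- If $b<P_i$, then $p\in[0,z_e]$, so $b'-p\in[b,b+z_e]\subseteq[0,2P_i]$.
- If $b\ge P_i$, then $p\in[z_e,P_i]$, so $b'-p\in[b+z_e-P_i,b]\subseteq[0,2P_i]$.

This proves (7). In particular, all balances lie in $[0,3P_i]$. When an account is called, its balance is at least the upper endpoint of its interval.

*(a)* By (2), MN $j$ sends during frame $n+1$ exactly the amount that it received in frame $n$. Its queue is therefore nonnegative. During frame $n+1$, DC $i$ receives exactly the total that plan $n$ credited to its accounts.

Consider a slot of frame $n$. The work credited by plans $1,\dots,n-2$ has arrived. So $Q_{b,i,t}$ is at least the sum, over the accounts of DC $i$, of the credits from those plans minus all debits so far.

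For an account with the parity of $n$, this difference is its current balance. For an account of the other parity, it is the balance just before plan $n-1$, because that account is not called in frame $n$. Every term is nonnegative, and the term of the called account is at least $\hat p_{i,t}$. Thus $Q_{b,i,t}\ge\hat p_{i,t}$ for all DCs simultaneously.

*(b)* The claim for MNs was shown in (a). A DC has never received more work than its accounts have been credited. Its backlog is therefore at most the sum of its balances. At most $2R_i$ of its accounts are ever used, and each holds at most $3P_i$.

*(c)* The debits of an account never exceed its credits, and both carry that account's intensity. Emissions up to a slot $T$ of frame $n$ are therefore at most the sum of $\sum_e\beta_ez_e$ over plans $1,\dots,n-1$. By (2), this is at most $(n-1)KE\le ET$.

*(d)* The intervals stored by plan $n$ have total reward-weighted width

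$$K\max_{z\in Z(\sigma_n)}\Phi_{S_n}(z)\ge KF(\sigma_n).$$

An interval is overwritten only after it has been offered, and it is offered at its account's reward. After frame $N$, each account holds at most one interval that has not been offered. These intervals are worth at most $2\bar\gamma\sum_iR_iP_i$ in total, which proves (4). ∎

### Proof of Theorem 3

Algorithm 1 is sustainable by Theorem 2. Theorem 1 shows that $\sigma$ is feasible and supplies the upper bounds.

*(a)* Every frame has capacity $F(\sigma)$, since merging equal cells does not change $F$. Frame $n+2$ calls exactly the accounts updated by plan $n$, so it earns at least $KF(\sigma)$.

*(b)* Let $y$ be the common minimizer. Since (3) is affine in $(\lambda,\nu)$,

$$\frac1N\sum_{n\le N}F(\sigma_n)=\frac1N\sum_{n\le N}G_{\sigma_n}(y)\longrightarrow G_\sigma(y)\ge F(\sigma).$$

Now apply (4).

*(c)* A union of feasible frames is feasible: concatenate the schedules and average the routings. Let $\sigma^{(\kappa)}$ be the profile of the first $\kappa K$ slots. By (4) and stationarity, the expected rate is at least $\mathbb EF(\sigma^{(\kappa)})$. The ergodic theorem gives convergence of its rates and merged weights to those of $\sigma$, in $L^1$. The Lipschitz property of $F$ completes the proof. ∎

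## Appendix C: Proof of Theorem 4

*(a)* Write $K=2k$. Let $kx$ be the total backlog at the start of a frame, so $0\le x<(L-2)/4$. On this range define

$$\phi(x)=L-1-\lfloor4x\rfloor\in\{2,\dots,L-1\},\qquad U(x)=\int_0^x\phi(s)\,ds\ge0 .$$

The function $\phi$ is nonincreasing and falls by one over every distance $1/4$. Hence, whenever $x+d$ is also in this range,

$$U(x+d)-U(x)\le\phi(x)d-(|d|-1/4)^+. \tag{8}$$

The dispatcher always picks the upper endpoint, so each width is at most the load. Give the first $k$ slots the reward $\gamma=\phi(x)$, and let $u$ be their mean load. Give the last $k$ slots the reward $\gamma'=\gamma+1$ if $u\ge1/2$, and $\gamma'=\gamma-1$ otherwise. Let $v$ be their mean load. Over the frame, $x$ changes by $d=1-u-v$.

Any loads in $[0,1]$ on the better-paid half extend to a schedule, by using the complementary loads on the other half. Thus $KF(\sigma_n)\ge k\max\{\gamma,\gamma'\}$. The policy's shortfall in this frame, divided by $k$, is at least

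$$\max\{\gamma,\gamma'\}-\gamma u-\gamma'v=\gamma d+\rho,$$

where $\rho=1-v$ in the first case and $\rho=v$ in the second.

In the first case $\rho-d=u\ge1/2$. In the second, $\rho+d=1-u>1/2$. So $\rho+|d|\ge1/2$, and (8) gives

$$\gamma d+\rho\ge U(x+d)-U(x)+1/4 .$$

Sum over $N$ frames. Since $U(0)=0$ and $U\ge0$, the total shortfall is at least $Nk/4=NK/8$.

*(b)* One MN receives $6$ per slot, and $\beta=0$. DC 1 has capacity $3$, link capacity $2$ and reward $2$. DC 2 has capacity $6$, link capacity $6$ and reward $1$. Then $Z=\{(z,6-z):0\le z\le2\}$. The sets $\emptyset,\{1\},\{2\},\{1,2\}$ have values $6,6,12,8$. So $F=6$, and $\delta=2$ is allowed in Proposition 2.

Let the dispatcher always pick the lower endpoints, and write $Q_t=Q_{b,1,t}$. Deliverability forces $\hat p_{1,t}\le\min\{3,2+Q_t\}$. Therefore

$$r_t\le12-(p_{1,t}+p_{2,t})-p_{1,t}-2(1-Q_t)^+ .$$

Use bars for averages over $T$ slots. The deadline gives $\bar p_1+\bar p_2=6-o(1)$. It also gives $Q_t\le\sum_{s=t}^{t+D-1}p_{1,s}$, so $\bar Q\le D\bar p_1+o(1)$. By convexity,

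$$\bar r\le6-\bar Q/D-2(1-\bar Q)^++o(1)\le6-1/D+o(1).$$

∎

## Appendix D: Proof of Theorem 5

*(a) Upper bound.* Fix $\theta\in\Theta$ with all coordinates in $(0,1)$. Independently for each group and slot, the dispatcher picks the upper endpoint with the probability given by $\theta$, and the lower endpoint otherwise.

Let $x_{i,t}$ and $x'_{i,t}$ be the expected load of DC $i$, given that its group's choice in slot $t$ is upper or lower, respectively. The offer is independent of that choice. Its expected width is therefore the sum of $x_{i,t}-x'_{i,t}$ over the group.

Average over frames and take subsequential limits $x,x'\in\prod_e[0,P_e]$. As in Appendix A, $z=\theta x+(1-\theta)x'$ lies in $Z$. Put $w=(x-x')^+$ and $\ell=z-\theta w$. Where $x_e\ge x_e'$, we have $\ell_e=x_e'$ and $\ell_e+w_e=x_e$. Elsewhere, $\ell_e=z_e$ and $w_e=0$. So $(\ell,w)$ is feasible for $W(\theta)$, and the expected rate is at most $W(\theta)$.

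By Fatou's lemma, some dispatch sequence has lower limiting rate at most $W(\theta)$. By compactness, $W$ is upper semicontinuous. Restricting the coordinates of $\theta$ to $(0,1)$ thus does not change its infimum.

*(a) Lower bound.* Choose $z^0\in Z$ and $\delta>0$ with $\delta\le z^0_e\le P_e-\delta$. Keep a signed vector $b$, initially zero, and fix $V\ge1$. In each frame, choose $z\in Z$ and $\ell,w\ge0$ with $\ell+w\le P$ to maximize

$$\min_{\theta\in\Theta}\ \sum_e\big[V\gamma_ew_e+b_e(\ell_e+\theta_ew_e-z_e)\big]. \tag{9}$$

The sum is affine in $(z,\ell,w)$ and in $\theta$ separately. By the minimax theorem, the maximum of (9) is at least $VKF_{\mathcal G}$. It is also at least $\delta\|b\|_1$. To see this, take $z=z^0$ and $w=0$, with $\ell_e=P_e$ where $b_e>0$ and $\ell_e=0$ elsewhere.

Route according to $z$. Each group offers the sum of its intervals $[\ell_e,\ell_e+w_e]$ and splits the dispatch proportionally. The loads are then $p=\ell+\theta w$ for some $\theta\in\Theta$. Set $b'=b+z-p$. With frame reward $r$ and $C=\sum_eP_e^2$, we obtain

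$$\|b'\|_2^2-\|b\|_2^2\le C+2Vr-2\max\{VKF_{\mathcal G},\ \delta\|b\|_2\}.$$

Summing shows that the mean frame reward is at least $KF_{\mathcal G}-C/(2V)$. Since $r$ is bounded, the norm cannot increase above a threshold of order $V$. Each step has length at most $\sqrt C$, so $\|b\|_2\le b_{\max}$ for some $b_{\max}=O(V)$.

It remains to make the offers deliverable. Stay idle for one frame, so that each later frame routes the previous frame's arrivals. For the next $n_0$ frames, route according to $z^0$ and process nothing, where $n_0\delta\ge b_{\max}+\max_iP_i$. Then start the rule above.

At the start of each later frame, the work routed for cell $e$ exceeds the work processed in it by $n_0z_e^0+b_e\ge P_e$. So every offer is deliverable and the queues are bounded. Emissions never exceed those of the schedules already routed. The policy is sustainable, and letting $V\to\infty$ proves (a).

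*(b)* A group can offer the sum of its members' intervals, so Theorem 3(a) gives $F\le F_{\mathcal G}$. Setting every coordinate of $\theta$ to $1/2$ gives

$$F_{\mathcal G}\le2\max_{z\in Z}\sum_e\nu_e\gamma_e\min\{z_e,P_e-z_e\}\le2F .$$

*(c)* Write $u(S)=\sum_{i\in S}u_i$ and $\Lambda=\sum_j\lambda_j$. Every schedule has total load $\Lambda$. Thus one schedule attains both $A(S)$ and $B(S)$, and $B(S)=A(S)+P(S^c)-\Lambda$. This gives the formula for $F$.

The sink loads of flows in a capacitated network form a polymatroid whose bases are the loads of maximum flows [18]. Here the set of bases is $Z$ and the rank function is $A$. The polymatroid rank formula [19] gives, for $u\ge0$,

$$\max_{z\in Z}\sum_i\min\{z_i,u_i\}=\min_S\big(A(S)+u(S^c)\big). \tag{10}$$

For $\theta\in(0,1)$ and a given schedule $z=\ell+\theta w$, the largest allowed $w_i$ is

$$\min\Big\{\frac{z_i}{\theta},\frac{P_i-z_i}{1-\theta}\Big\}=\frac{P_i-z_i}{1-\theta}+\frac{\min\{z_i,\theta P_i\}-\theta P_i}{\theta(1-\theta)} .$$

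Sum over $i$ and apply (10) with $u=\theta P$. This gives

$$W(\theta)=\min_S\Big(\frac{A(S)}{\theta}+\frac{B(S)}{1-\theta}\Big).$$

For each $S$, the infimum over $\theta$ is $(\sqrt{A(S)}+\sqrt{B(S)})^2$. ∎

## Appendix E: Proof of Theorem 6

*(a)* Enumerate the $O(|\mathcal C|^2)$ nonnegative values of $c$ in Proposition 1(i). For each, let $\xi_1<\dots<\xi_n$ be the values in Proposition 1(ii), so $n\le2|\mathcal C|$. Apart from the constant $cE$, (3) consists of a function $g_v$ of the price of each MN or DC $v$, and the link terms $M_{ji}(\pi_j-q_i)^+$.

Following [17], give each $v$ a path $v_1,\dots,v_{n+1}$, where $v_1$ is the common source and $v_{n+1}$ the common sink. The arc $v_k\to v_{k+1}$ has capacity $g_v(\xi_k)-\min_lg_v(\xi_l)$. Its reverse has infinite capacity. For each link and each $2\le k\le n$, add an arc $j_k\to i_k$ of capacity $M_{ji}(\xi_k-\xi_{k-1})$.

The source side of a finite cut contains a prefix $v_1,\dots,v_k$ of each path. Read this as assigning price $\xi_k$ to $v$. The arc $j_k\to i_k$ is cut exactly when $\pi_j\ge\xi_k>q_i$, so these arcs contribute $M_{ji}(\pi_j-q_i)^+$. The cut capacity thus equals (3) up to a known constant. Minimizing over cuts and then over $c$ gives $F(\sigma)$.

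*(b)* We reduce from unweighted maximum cut, which is NP-hard [20]. Take a graph with $n$ edges and no isolated vertex, and orient it arbitrarily. Let $d_v^+$ be the out-degree of $v$. Construct the following instance.

- Each vertex $v$ has a region with allowance $\deg v$.
- If $d_v^+>0$, there is an MN $v$ with arrival rate $2d_v^+$. It is linked to a spare DC in region $v$, with capacity $2d_v^+$ and reward $0$.
- Each arc $e=(u,v)$ is a DC in region $v$, with capacity $2$ and reward $1$, linked only to MN $u$.

All intensities are $1$ and all link capacities are $2n$.

Write the load of arc $e$ as $1+f_e$, with $|f_e|\le1$. The loads of the spare DCs are then determined and lie within their limits. Region $v$ emits

$$\deg v+\sum_{e\text{ into }v}f_e-\sum_{e\text{ out of }v}f_e .$$

The net inflows sum to zero over all vertices. So all allowances hold exactly when $f$ is a circulation. Linear programming duality gives

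$$F=n+\min_{s\in\{\pm1\}^n}\max_f\sum_es_ef_e=n+\min_{s}\min_q\sum_{e=(u,v)}|s_e-(q_u-q_v)| .$$

By total unimodularity, $q$ may be taken integral. Each edge whose endpoints have $q$-values of equal parity then contributes at least one. Conversely, let $q$ be the indicator of one side of a maximum cut. With suitable signs, cut edges contribute zero and all other edges contribute one. Hence $F$ equals $2n$ minus the size of a maximum cut. All data are integers of size $O(n)$, so the hardness is strong. ∎
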